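\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\mc}{\mathcal}
\newcommand{\Ts}{T_{\mathrm{safe}}}
\newcommand{\PL}{\mathcal{P}_{\Lambda}}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Col}{Col}
\newcommand{\oprocend}{\hfill$\square$}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\begin{document}
\title{\bf Data-Driven Attack Detection for Linear Systems\\ under Arbitrary Attack Schedules}
\author{Claude}
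\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider attack detection for noise-free linear time-invariant systems when the model, its order $n$, and the attack times are unknown. Krishnan and Pasqualetti showed that data-driven detection matches model-based detection if the first $\nu+\mu+1$ samples are attack-free, where $\nu$ and $\mu$ are the observability and excitability indices. We replace this hypothesis by a condition on the set of attack-free instants that is sufficient and, in the worst case over systems with given dimensions and observability index, necessary. A single monitor, whose false alarms are confined to a null set of initial states, attains the optimal worst-case safe time for every schedule. If the state matrix is known to be invertible, then (i) the $\nu+\mu+1$ consecutive attack-free samples may occur anywhere, (ii) suitably scattered pauses of length $\nu+1$ suffice, even if they have density zero, and (iii) for generic observable systems and open-loop attacks, $n+2$ such pauses with jointly coprime spacings suffice from almost every initial state. The monitor uses exact rank tests, and its running time is exponential in the scattered case.
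\end{abstract}

\section{Introduction}
A monitor for a cyber-physical system compares measurements with a description of normal operation. Model-based monitors are given this description, whereas data-driven monitors must extract it from measurements that the attacker may already have altered. The usual remedy is to assume that the attacker waits until training is over. An attacker has no reason to do so, and an operator who does not know the order of the system cannot tell how long training should last. In this letter we determine how much of this assumption is needed.

The systems of interest have the form
\begin{align}\label{eq:sys}
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k),\\
y(k)&=Cx(k)+Du(k),
\end{aligned}
\end{align}
for $k\in\nat=\{0,1,\dots\}$, with state $x(k)\in\real^n$, attack input $u(k)\in\real^m$, and output $y(k)\in\real^p$. The monitor observes only $y$. The timing of the attack is described by a \emph{schedule} $Z\subseteq\nat$ of instants at which $u(k)=0$. We call an interval contained in $Z$ a \emph{pause}. Outside $Z$ the input is unrestricted.

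\begin{problem}{\bf \emph{(Detection under an unknown schedule)}}\label{prob}
Find the schedules $Z$ for which a monitor that knows neither the system, nor its order, nor $Z$ can detect every attack that a model-based monitor detects, and the first time at which it can do so. \oprocend
\end{problem}

\smallskip\noindent
\textbf{Related work.}
The limits of model-based detection are described in \cite{PDB,CKM}. Our starting point is the theorem of Krishnan and Pasqualetti \cite[Theorem 2.6]{KP}: if $Z$ contains $\{0,\dots,\nu+\mu\}$, a data-driven monitor misses only the attacks that leave the output unchanged. Their monitor needs $\nu$ and $\mu$ to size a Hankel matrix. Their sizing rule for unknown indices has the horizon $\max\{\nu(p+1),\mu(p+1)/p\}-1$, and attacks during training are not covered.

Later methods for stochastic systems \cite{GKP} and for trajectory reconstruction \cite{YML} also start from attack-free data. Shinohara, Sandberg and Johansson \cite{SSJ} prove that arbitrary poisoning cannot be detected from the data alone. They point to a sufficiently long attack-free interval as an assumption that restores detection. In system identification, exact informativity conditions are available given bounds on the lag and the order \cite{CR}, and short records can be combined when they are known to be correct \cite{WDCT}. Randomly timed attacks can be tolerated given a control input and a bound on the attack probability \cite{KLa}.

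Two ideas that we use come from sparse interpolation. Kaltofen and Lee \cite{KL} showed that, for randomized scalar exponential sums, the first singular Hankel matrix reveals the unknown order. Theorem~\ref{thm:stall} extends this early termination principle to vector outputs, arbitrary state matrices and arbitrary sets of columns. Searching a corrupted sequence for an error-free block or progression is the basis of the decoders in \cite{CKP,KPe}, which treat a bounded number of errors. To our knowledge, no necessary and sufficient condition for Problem~\ref{prob} has been given.

\smallskip\noindent
\textbf{Paper contributions.}
The only prior information that we allow is a set $\Lambda$ containing the eigenvalues of $A$, possibly $\Lambda=\cplx$.
(i) We construct a monitor that, for each such system and almost every initial state, never raises a false alarm.
(ii) We solve Problem~\ref{prob} in the worst case over systems with given $n$, $\nu$ and $p$ (Theorem~\ref{thm:main}). The lower bound applies to all monitors with the property in (i), and uses an attacker with access to all states and sensors.
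(iii) We obtain the detection guarantee of \cite{KP} without knowledge of $\nu$ and $\mu$. If $0\notin\Lambda$, the pause may occur anywhere, and attacks that precede it are covered too.
(iv) For $0\notin\Lambda$, we determine within one the least number of attack-free windows needed against open-loop attacks on generic observable systems. We also determine within a logarithmic factor the safe time of independent random schedules with a fixed attack rate.

\section{Data-driven detection under arbitrary schedules}
We write $[a,b]$ for the set of integers from $a$ to $b$, and $\mathbf y_{a:b}=(y(a),\dots,y(b))$, with the same convention for other sequences. As in \cite{KP},
\begin{align}\label{eq:window}
\mathbf y_{k:k+N-1}=\mc O_Nx(k)+\mc C_N\mathbf u_{k:k+N-1}.
\end{align}
Here $\mc O_N$ stacks $C,CA,\dots,CA^{N-1}$, and $\mc C_N$ is block lower triangular Toeplitz with first block column $D,CB,\dots,CA^{N-2}B$. The observability index $\nu$ is the least $N\ge1$ with $\Ker\mc O_N=\Ker\mc O_{N+1}$. This kernel is $A$-invariant. The excitability index $\mu\le n$ of \cite{KP} equals the degree of the minimal polynomial of $A$.

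A record $\mathbf y_{0:t}$ is \emph{nominal} if it lies in $\Col\mc O_{t+1}$, that is, if $\mc C_{t+1}\mathbf u_{0:t}\in\Col\mc O_{t+1}$. The best model-based monitor without false alarms flags exactly the records that are not nominal. This is our benchmark.

Fix a set $\Lambda\subseteq\cplx$ that is closed under conjugation and contains a real interval of positive length. A system is \emph{admissible} if the eigenvalues of $A$ lie in $\Lambda$. The choice $\Lambda=\cplx$ is the setting of \cite{KP}. The choice $\Lambda=\cplx\setminus\{0\}$ covers all sampled systems, for which $A$ is a matrix exponential.

\begin{definition}{\bf \emph{(Sound monitor)}}
A monitor is a map that, on each finite record $\mathbf y_{0:t}$, either raises an alarm or is silent. It is \emph{sound} if, for every admissible system of any order with $u\equiv0$, the initial states from which it ever raises an alarm form a Lebesgue null set. \oprocend
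\end{definition}

The null set is unavoidable. Every record $\mathbf y_{0:t}$ is an attack-free output of $p$ copies of the scalar system with characteristic polynomial $(z-\lambda)^{t+1}$, where $\lambda\in\Lambda\cap\real$. Hence a monitor with no false alarms at all is always silent.

\subsection{Rank stalls in attack-free data}
For $N\ge1$ and a finite nonempty set $K\subset\nat$, let
\begin{align*}
Y_{N,K}=\big[\,\mathbf y_{k:k+N-1}\,\big]_{k\in K}\in\real^{pN\times|K|}.
\end{align*}
Let $\sigma$ be the shift, $(\sigma y)(k)=y(k+1)$, and identify $g\in\real^K$ with the polynomial $\sum_{k\in K}g_kz^k$. Then $Y_{N,K}\,g=0$ means that $g(\sigma)y$ vanishes on $[0,N-1]$. We say that $(N,K)$ \emph{stalls} if $\Rank Y_{N,K}=\Rank Y_{N+1,K}$, or equivalently if these matrices have the same kernel.

\begin{theorem}{\bf \emph{(Stalls are permanent)}}\label{thm:stall}
Let $u\equiv0$. For every $(A,C)$ and almost every $x(0)$, the following holds for all pairs $(N,K)$. If $(N,K)$ stalls, then $g(\sigma)y\equiv0$ for every $g\in\Ker Y_{N,K}$.
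\end{theorem}
\begin{proof}
Call $x$ regular if every matrix $Y_{N,K}$ attains at $x(0)=x$ its maximal rank over all initial states. The other states lie in countably many proper algebraic sets, so almost every state is regular.

Let $x$ be regular and let $(N,K)$ stall. We adapt the classical Wronskian argument. For real $\tau$, set
\begin{align*}
V_j(\tau)=\big[\,CA^{j+k}\exp(\tau A)x\,\big]_{k\in K},
\end{align*}
so that $V_j'=V_{j+1}$. Let $Y_N(\tau)$ stack $V_0(\tau),\dots,V_{N-1}(\tau)$. This is $Y_{N,K}$ for the initial state $\exp(\tau A)x$. Maximal rank is an open condition. Thus, near $\tau=0$, the matrices $Y_N(\tau)$ and $Y_{N+1}(\tau)$ have the same constant rank and the same kernel.

Given $g\in\Ker Y_N(0)$, let $g(\tau)$ be its orthogonal projection onto $\Ker Y_N(\tau)$, which is smooth in $\tau$. Differentiating $V_j(\tau)g(\tau)=0$ at $\tau=0$ gives
\begin{align*}
V_{j+1}(0)\,g+V_j(0)\,g'(0)=0,\qquad j\in[0,N].
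\end{align*}
For $j<N$ the first term is zero, so $g'(0)\in\Ker Y_N(0)=\Ker Y_{N+1}(0)$. The equation for $j=N$ then gives $V_{N+1}(0)g=0$. Hence $(N+1,K)$ stalls at $x$ as well. By induction, $V_j(0)g=0$ for all $j$.
\end{proof}

\subsection{Informative sets of attack-free windows}
The starting times of the attack-free windows of length $\nu+1$ form the set
\begin{align*}
K(Z)=\{k\in\nat\;:\;[k,k+\nu]\subseteq Z\}.
\end{align*}
These windows may overlap. We now define the property of $K(Z)$ that governs detection.

Let $\PL$ be the set of monic real polynomials with all roots in $\Lambda$, including the constant $1$. For a monic real $\phi$ and $K\subseteq\nat$, let $r_K(\phi)$ be the dimension of the span of $\{z^k:k\in K\}$ in $\real[z]/(\phi)$. Let $\mc S(\phi)$ be the space of real scalar sequences $w$ with $\phi(\sigma)w=0$. It is dual to $\real[z]/(\phi)$ under the pairing $(g,w)\mapsto(g(\sigma)w)(0)$. Therefore $r_K(\phi)$ is also the dimension of the space of restrictions to $K$ of the sequences in $\mc S(\phi)$. This dimension is the same over $\cplx$, and $r_K(\psi)\le r_K(\phi)$ if $\psi$ divides $\phi$.

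\begin{definition}{\bf \emph{(Informative set)}}
A set $K\subseteq\nat$ is \emph{$n$-informative} if $r_K(\phi)>n$ for every $\phi\in\PL$ with $\deg\phi>n$. \oprocend
\end{definition}

This property depends only on $K$, $n$ and $\Lambda$, and it passes to supersets of $K$.

\begin{lemma}{\bf \emph{(Properties of informative sets)}}\label{lem:inf}
\begin{enumerate}
\item If $K$ is $n$-informative, then $|K|>n$, and every $\phi\in\PL$ with $r_K(\phi)\le n$ has $r_K(\phi)=\deg\phi$.
\item Every $n$-informative set has a finite $n$-informative subset.
\item Suppose that $K$ meets the support of every nonzero complex sequence annihilated by a complex polynomial of degree $n+1$ with roots in $\Lambda$. Then $K$ is $n$-informative.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $\lambda\in\Lambda\cap\real$. Then $|K|\ge r_K((z-\lambda)^{n+1})>n$. If $r_K(\phi)\le n$, then $\deg\phi\le n$. The polynomial $\psi=(z-\lambda)^{n+1-\deg\phi}\phi$ has $r_K(\psi)=n+1$. So the monomials $z^k$, $k\in K$, span $\real[z]/(\psi)$, and hence also its quotient $\real[z]/(\phi)$.

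(ii) Every $\phi\in\PL$ of degree greater than $n$ has a divisor in $\PL$ of degree $n+1$ or $n+2$, so only these two degrees need to be checked. In each degree, the monic $\phi$ with $r_{K\cap[0,j]}(\phi)\le n$ form an algebraic set, because the remainder of $z^k$ is polynomial in the coefficients of $\phi$. These sets decrease with $j$. By Hilbert's basis theorem they are eventually equal to their intersection, which is $\{\phi:r_K(\phi)\le n\}$.

(iii) If $\phi\in\PL$ has degree greater than $n$, take a complex divisor of degree $n+1$. Restriction to $K$ is injective on the solution space of this divisor, so $r_K(\phi)\ge n+1$.
\end{proof}

\begin{proposition}{\bf \emph{(Explicit criteria)}}\label{prop:criteria}
\begin{enumerate}
\item If $0\in\Lambda$, then $K$ is $n$-informative if and only if $[0,n]\subseteq K$.
\item If $0\notin\Lambda$, then $K$ is $n$-informative whenever it contains $n+1$ consecutive integers or meets every infinite arithmetic progression in $\nat$.
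\item If $\Lambda\subseteq(0,\infty)$, then $K$ is $n$-informative if and only if $|K|>n$.
\item If $\Lambda$ contains the unit circle and $K$ lies in at most $n$ residue classes modulo some $q>n$, then $K$ is not $n$-informative.
\end{enumerate}
\end{proposition}
\begin{proof}
A solution of a recurrence of order $n+1$ with $n+1$ consecutive zeros vanishes from then on. If the roots are nonzero, it also vanishes before. By Lemma~\ref{lem:inf}(iii), this gives sufficiency in (i) and the first case of (ii). Necessity in (i) follows from $r_K(z^{n+1})=|K\cap[0,n]|$.

By the Skolem--Mahler--Lech theorem \cite{Lech}, the zero set of a complex linear recurrence sequence is eventually periodic. A nonzero solution of a recurrence with nonzero roots is not eventually zero, so its support contains an infinite progression. This gives the second case of (ii).

In (iii), necessity is Lemma~\ref{lem:inf}(i). If $|K|>n$ and $r_K(\phi)\le n$, then $\phi$ divides a nonzero polynomial with at most $n+1$ terms. By Descartes' rule of signs, that polynomial has at most $n$ positive roots counted with multiplicity, so $\deg\phi\le n$. For (iv), take $\phi=z^q-1$.
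\end{proof}

\subsection{Detection monitor and undetectable attacks}
A nonzero polynomial $g$ is \emph{certified at time $t$} if $g\in\Ker Y_{N,K}$ for some stalled pair with $\max K+N\le t$. This depends only on $\mathbf y_{0:t}$.

The monitor $\mc M$ is silent at time $t$ if no polynomial is certified. Otherwise, it computes the polynomial $\phi_t\in\PL$ of largest degree that divides all certified polynomials, and raises an alarm unless
\begin{align}\label{eq:test}
(\phi_t(\sigma)y)(j)=0\quad\text{for all } j\in[0,t-\deg\phi_t].
\end{align}
If \eqref{eq:test} holds, the record extends to an infinite sequence $\tilde y$ with $\phi_t(\sigma)\tilde y\equiv0$. Apart from the data, $\mc M$ uses only $\Lambda$.

Given $1\le\nu\le n$, define the \emph{safe time} of a schedule by
\begin{align*}
\Ts(Z)=\inf\{t:K(Z)\cap[0,t-\nu]\text{ is $n$-informative}\}.
\end{align*}
By Lemma~\ref{lem:inf}, $\Ts(Z)\ge n+\nu$, and $\Ts(Z)$ is finite if and only if $K(Z)$ is $n$-informative. The following is our main result.

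\begin{theorem}{\bf \emph{(Undetectable attacks under any schedule)}}\label{thm:main}
The monitor $\mc M$ is sound. Moreover, let $1\le\nu\le n$ and $Z\subseteq\nat$.
\begin{enumerate}
\item Consider any admissible system with $n$ states and observability index $\nu$, any initial state, and any input that vanishes on $Z$. At every $t\ge\Ts(Z)$, the monitor $\mc M$ raises an alarm if $\mathbf y_{0:t}$ is not nominal.
\item Let $n\le p\nu$ and $n+\nu\le t<\Ts(Z)$, and fix any sound monitor. There are an admissible observable system with $n$ states, $p$ outputs and observability index $\nu$, an initial state, and an input that vanishes on $Z$, such that $\mathbf y_{0:n+\nu}$ is not nominal and the monitor is silent at all times up to $t$. If $\Ts(Z)=\infty$, they can be chosen so that the monitor is silent forever.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $u\equiv0$, and let $x(0)$ be as in Theorem~\ref{thm:stall}. Every certified polynomial annihilates $y$, so it is a multiple of the minimal polynomial of $y$. That polynomial belongs to $\PL$ and therefore divides $\phi_t$. Hence \eqref{eq:test} holds, and $\mc M$ is sound.

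For (i), let $K=K(Z)\cap[0,t-\nu]$ and $X=[x(k)]_{k\in K}$. By \eqref{eq:window},
\begin{align*}
Y_{\nu,K}=\mc O_\nu X,\qquad Y_{\nu+1,K}=\mc O_{\nu+1}X.
\end{align*}
So $(\nu,K)$ stalls with rank at most $n<|K|$, and $\phi_t$ is defined. The map from $\real^K$ to $\real[z]/(\phi_t)$ that sends $g$ to its residue vanishes on $\Ker Y_{\nu,K}$. Therefore
\begin{align}\label{eq:rankbound}
r_K(\phi_t)\le\Rank Y_{\nu,K}\le n.
\end{align}
By Lemma~\ref{lem:inf}(i), $r_K(\phi_t)=\deg\phi_t$.

Suppose that $\mc M$ is silent at time $t$. Since $r_K(\phi_t)=\deg\phi_t$, for each $j\in\nat$ we can write $z^j\equiv\sum_{k\in K}c_kz^k$ modulo $\phi_t$. Then
\begin{align*}
\tilde{\mathbf y}_{j:j+\nu}=\sum_{k\in K}c_k\,\mathbf y_{k:k+\nu}=\mc O_{\nu+1}\xi_j
\end{align*}
for some $\xi_j\in\real^n$. Comparing consecutive windows gives $\xi_{j+1}-A\xi_j\in\Ker\mc O_\nu$. This subspace is $A$-invariant and lies in $\Ker C$. Hence $\tilde y(j)=C\xi_j=CA^j\xi_0$ for all $j$, and $\mathbf y_{0:t}$ is nominal.

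Statement (ii) is proved in Appendix~\ref{app:converse}.
\end{proof}

Every observable system satisfies $\nu\le n\le p\nu$, so (ii) covers all their possible dimensions. Proposition~\ref{prop:criteria} makes the theorem concrete.

If $A$ may be singular, the safe time is finite exactly when $[0,\nu+n]\subseteq Z$. The systems constructed for (ii) have $\mu=n$, so in this case the hypothesis of \cite{KP} is necessary. If $A$ is known to be invertible, pauses of length $\nu+1$ starting at the times $j!+j$, $j\in\nat$, already suffice, because these times meet every infinite progression. The attacker may then be active at all instants outside a set of density zero. If the eigenvalues are known to be positive, any $n+1$ attack-free windows suffice.

By contrast, for $\Lambda=\cplx\setminus\{0\}$, a schedule with one attack instant in each period of length $\nu+n+1$ has infinite safe time. The arithmetic structure of the schedule therefore matters, and its density does not decide detectability.

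For a single pause, $n$ can be replaced by $\mu$.

\begin{corollary}{\bf \emph{(One pause at an unknown time)}}\label{cor:pause}
Let the system be admissible, and let $u$ vanish on $[T-\nu-\mu-1,T-1]$ for some $T\ge\nu+\mu+1$. For every $x(0)$ and $t\ge T$, if $\mc M$ is silent at time $t$, then $\mathbf u_{T:t}\in\Ker\mc C_{t-T+1}$. If moreover $0\notin\Lambda$, then the whole record $\mathbf y_{0:t}$ is nominal.
\end{corollary}
\begin{proof}
Let $k=T-\nu-\mu-1$, let $K=[k,k+\mu]$, and let $h$ be the minimal polynomial of $A$. For $N=\nu,\nu+1$ we have $Y_{N,K}=\mc O_N[x(k)\ \cdots\ A^\mu x(k)]$. Hence $z^kh$ is certified, and $\phi_t$ divides it. The sequences $\tilde y(k+j)$ and $CA^jx(k)$ are annihilated by $h$ and agree for $j<\mu$, so they coincide. Since $x(T)=A^{T-k}x(k)$, the first claim follows from \eqref{eq:window}.

If $0\notin\Lambda$, then $\phi_t$ divides $h$ and $h(0)\ne0$. Running the recurrence backward gives $\tilde y(j)=CA^{j-k}x(k)$ for all $j\in\nat$.
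\end{proof}

Together with soundness, this gives the characterization of \cite{KP} without knowledge of $\nu$ and $\mu$. For almost every $x(0)$, an attack that starts at $T\ge\nu+\mu+1$ is never detected by $\mc M$ if and only if $\mathbf u_{T:T+N-1}\in\Ker\mc C_N$ for all $N$.

\begin{remark}{\bf \emph{(Restricted monitors)}}
As defined, $\mc M$ examines exponentially many sets $K$. It remains sound if it examines only some of the pairs $(N,K)$. Corollary~\ref{cor:pause} needs only intervals $K$, which gives $O(t^3)$ pairs.

If $\nu$ is known, one may keep only $N=\nu$, since our detection proofs use no other value. There are then no false alarms from any initial state, because $\mc O_\nu g(A)x(0)=0$ implies $g(\sigma)y\equiv0$ when $u\equiv0$. For this version the preceding characterization holds for every $x(0)$, as in \cite{KP}. \oprocend
\end{remark}

\subsection{Open-loop and randomly timed attacks}
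Theorem~\ref{thm:main} allows the attack to depend on the initial state. If the input is fixed beforehand, possibly with full knowledge of the model, a simple condition on the schedule suffices. Call $A$ \emph{generic} if its $n$ eigenvalues are algebraically independent over $\mathbb Q$. This is equivalent to the algebraic independence of the $n$ non-leading coefficients of its characteristic polynomial, and it holds for almost every $A$.

\begin{theorem}{\bf \emph{(Open-loop attacks)}}\label{thm:open}
Let $0\notin\Lambda$.
\begin{enumerate}
\item Let the system be admissible and observable, with $A$ generic. Let $K\subseteq K(Z)$ be finite, with $|K|\ge n+2$ and $\gcd\{k-k':k,k'\in K\}=1$. Fix an input that vanishes on $Z$. For almost every $x(0)$ and every $t\ge2\max K+\nu$, the monitor $\mc M$ raises an alarm if $\mathbf y_{0:t}$ is not nominal.
\item Let $\nu\le n\le p\nu$ and $|K(Z)|\le n$, and fix any sound monitor. There are an admissible observable system with these values of $n,\nu,p$ and generic $A$, and a fixed input that vanishes on $Z$, such that for almost every $x(0)$ the record $\mathbf y_{0:n+\nu}$ is not nominal and the monitor is silent forever.
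\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:open}. Our last result, proved in Appendix~\ref{app:random}, concerns random schedules. The values of the attack may again depend on the model, the state and the whole schedule.

\begin{theorem}{\bf \emph{(Safe time of a random schedule)}}\label{thm:random}
Let $0\notin\Lambda$, and let each instant belong to $Z$ independently with probability $\rho\in(0,1)$. Set $\theta=\rho^{\nu+1}(1-\rho)/(1+\rho)$. If $\delta\in(0,1)$ and the integer $T\ge1$ satisfy
\begin{align}\label{eq:T}
\theta\left\lfloor\frac{T}{2(n+1)}\right\rfloor\ge5\ln T+\ln\frac2\delta,
\end{align}
then $\Ts(Z)<T+\nu$ with probability at least $1-\delta$. Conversely, for every $T$, this event has probability at most $T\rho^{\nu+1}/(n+1)$.
\end{theorem}

For fixed $\rho$ and $\delta$, the safe time is thus $n\rho^{-(\nu+1)}$ up to a factor logarithmic in this quantity. In comparison, a pause of length $\nu+\mu+1$ starts before time $T$ with probability at most $T\rho^{\nu+\mu+1}$. When $\mu=n$ and $\nu$ is bounded, waiting for one long pause takes time exponential in $n$, while combining short pauses takes time $O(n\log n)$.

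\section{Numerical examples}
Both examples use $\Lambda=\cplx\setminus\{0\}$. They are exact calculations and involve no simulation.

The system tested in \cite{KP} has an invertible state matrix, $n=\mu=50$, $\nu=15$ and $p=10$. The sizing rule used there reaches detection capability at time $164$, provided no attack has yet occurred. By Corollary~\ref{cor:pause}, $66$ consecutive attack-free samples suffice, wherever they lie in the record.

To see the role of the schedule, take $x(0)=1$ and
\begin{align*}
x(k+1)=2x(k)+u_1(k),\qquad y(k)=x(k)+u_2(k).
\end{align*}
Suppose the attacker applies $u(k)=(-7,1)$ for $k\equiv2\pmod3$ and pauses otherwise. The output is $1,2,5,1,2,5,\dots$, which is not nominal. However, $\Rank Y_{N,K}$ is the minimum of $N$ and the number of residues of $K$ modulo $3$. So all certified polynomials are multiples of $z^3-1$, and $\mc M$ stays silent.

Now delay the third pause by one step, so that $Z\supseteq\{0,1,3,4,7,8\}$. Write $a=y(3)$ and $b=y(7)$. Whatever the attacker does, $z^3-a$ and $z^7-b$ are certified at time $8$. If $a=0$, then $\phi_8=1$. Otherwise $\phi_8$ divides $a^2z-b$. Since $y(0)=1$ and $y(1)=2$, the monitor is silent only if $y(k)=2^k$ for all $k\le8$. None of the three pauses has length $\nu+\mu+1=3$.

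\section{Conclusion and future work}
For noise-free linear systems, we found the schedules under which a sound data-driven monitor matches the model-based one in the worst case, together with the exact time at which it does so. An initial attack-free phase is necessary if the state matrix may be singular. If the matrix is known to be invertible, short pauses at unknown and suitably scattered times can replace that phase.

We have not treated noise, which would call for a quantitative form of Theorem~\ref{thm:stall}. We also leave open whether scattered pauses can be exploited in polynomial time, and whether $n+1$ windows suffice in Theorem~\ref{thm:open} for some other sound monitor.

\begin{appendices}
\section{Proof of Theorem~\ref{thm:main}(ii)}\label{app:converse}
It suffices to treat $\Ts(Z)=\infty$. For $t<\Ts(Z)$, apply that case to the schedule $Z\cap[0,t]$ and then set the input to zero after time $t$. So assume that $K=K(Z)$ is not $n$-informative. The attacker will make the output look like a typical attack-free output of another admissible system.

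\emph{Step 1: a family of systems.}
Let $i_l=\min\{(l-1)\nu,n-\nu\}$ for $l\in[1,p]$. Then $i_1=0$, $i_p=n-\nu$, and consecutive values differ by at most $\nu$. For a scalar sequence $w$, put
\begin{align*}
y^w(k)=(w(k+i_1),\dots,w(k+i_p)).
\end{align*}
For a monic real $\chi$ of degree $n$, define a system $\Sigma_\chi$ as follows. The matrix $A$ is the companion matrix that maps $\mathbf v_{0:n-1}$ to $\mathbf v_{1:n}$ for $v\in\mc S(\chi)$. The matrix $C$ selects the coordinates $i_1,\dots,i_p$, numbered from $0$. Finally, $B=[I_n\ 0]$ and $D=[0\ I_p]$. For $N\le\nu$, the matrix $\mc O_N$ selects the coordinates $i_l+j$ with $0\le j<N$. These cover $[0,n-1]$ exactly when $N=\nu$. So $\Sigma_\chi$ is observable with index $\nu$.

Suppose that $e=\chi(\sigma)w$ vanishes on $K$. We claim that $y^w$ is an output of $\Sigma_\chi$ from $x(0)=\mathbf w_{0:n-1}$ under an input that vanishes on $Z$. For $k\notin Z$, choose the unique $u(k)$ that gives $x(k+1)=\mathbf w_{k+1:k+n}$ and $y(k)=y^w(k)$. For $k\in Z$, set $u(k)=0$, and let $a$ be the first instant of the maximal pause containing $k$. Then $x(a)=\mathbf w_{a:a+n-1}$ and $[a,k-\nu]\subseteq K$. The solution of the recurrence $\chi$ that starts from $x(a)$ at time $a$ therefore agrees with $w$ on $[a,k-\nu+n]$. As $i_l\le n-\nu$, we get $y(k)=y^w(k)$, which proves the claim.

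This input is linear in $w$ and is zero when $e=0$. For fixed $\chi$ and $Z$, it thus depends only on $e$. Also, the window $\mathbf y_{k:k+\nu}$ lists all of $w(k),\dots,w(k+n)$, and in an attack-free window these entries satisfy the recurrence $\chi$. Hence $\mathbf y_{0:n+\nu}$ is not nominal if $e(k)\ne0$ for some $k\le n$.

\emph{Step 2: the system to imitate.}
Among the $\phi\in\PL$ with $r_K(\phi)\le n$ and $r_K(\phi)<\deg\phi$, choose one of least degree. Such polynomials exist because $K$ is not $n$-informative. Let $\mc S=\mc S(\phi)$ and $r=r_K(\phi)$. The sequences in $\mc S$ that vanish on $K$ form a nonzero subspace $E$ of codimension $r$.

Every nonzero $e\in E$ has minimal polynomial $\phi$. Indeed, its minimal polynomial $\psi$ divides $\phi$, so $\psi\in\PL$ and $r_K(\psi)\le n$. Moreover $r_K(\psi)<\deg\psi$, because $e$ vanishes on $K$. The choice of $\phi$ forces $\psi=\phi$.

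The sequences $y^w$, $w\in\mc S$, are the attack-free outputs of an admissible system with state space $\mc S$ and dynamics $\sigma$. By soundness, the set $\mc N$ of $w\in\mc S$ for which the monitor ever raises an alarm on $y^w$ is null in $\mc S$.

\emph{Step 3: avoiding the null set.}
For monic $\chi$ of degree $n$ coprime to $\phi$, the operator $\chi(\sigma)$ is invertible on $\mc S$. For such $\chi$ and for $e\in E$, define the rational map
\begin{align*}
\Psi(\chi,e)=\chi(\sigma)^{-1}e\in\mc S.
\end{align*}
At a point with value $w$, its derivative is $(\dot\chi,\dot e)\mapsto\chi(\sigma)^{-1}(\dot e-\dot\chi(\sigma)w)$, where $\deg\dot\chi<n$ and $\dot e\in E$. Since $r\le n$, the derivative is onto if
\begin{align}\label{eq:complement}
E+\mathrm{span}\{w,\sigma w,\dots,\sigma^{r-1}w\}=\mc S.
\end{align}
We show that such a point exists.

Almost every $w\in\mc S$ has minimal polynomial $\phi$, because $\phi$ has finitely many monic divisors. The shifts of such a $w$ span $\mc S$. Almost every $w$ also satisfies \eqref{eq:complement}. This is trivial for $r=0$. For $r\ge1$, choose $K_0\subseteq K$ of size $r$ such that the restriction $\mc S\to\real^{K_0}$ is onto. Its kernel is $E$. For the scalar output $w$, the rows of $Y_{N,K_0}$ are the restrictions of $w,\dots,\sigma^{N-1}w$. For almost every $w$, the rank is $1$ at $N=1$ and is $r$ for large $N$. By Theorem~\ref{thm:stall} it cannot stall below $r$. So it equals $r$ at $N=r$, which is \eqref{eq:complement}.

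Fix $w$ with both properties. By \eqref{eq:complement}, there are monic $\chi_0$ and $\chi_1$, of degrees $r$ and $n$, with $\chi_0(\sigma)w\in E$ and $\chi_1(\sigma)w\in E$. Since $r<\deg\phi$, we have $\chi_0(\sigma)w\ne0$. If $r=n$, let $\chi=\chi_0$. Otherwise let $\chi$ be one of $\chi_1$ and $\chi_1+\chi_0$ that does not annihilate $w$. Then $e=\chi(\sigma)w$ is a nonzero element of $E$, and it is annihilated by $\phi/\gcd(\phi,\chi)$. By Step 2, $\chi$ is coprime to $\phi$. Hence $w=\Psi(\chi,e)$, and the derivative is onto at $(\chi,e)$.

Being rational, $\Psi$ is therefore a submersion outside a proper algebraic set, and $\Psi^{-1}(\mc N)$ is null.

\emph{Step 4: conclusion.}
The sequences in $\mc S$ that vanish on $[0,r]$ form a subspace of codimension $r+1$, which cannot contain $E$. Consider the pairs $(\chi,e)$ in the domain of $\Psi$ for which $\chi$ has $n$ distinct roots in a fixed open real interval inside $\Lambda$, and $e$ is not identically zero on $[0,r]$. They form a nonempty open set, so one of them has $w=\Psi(\chi,e)\notin\mc N$. By Step 1, $y^w$ is an output of the admissible system $\Sigma_\chi$ under an input that vanishes on $Z$, and $\mathbf y_{0:n+\nu}$ is not nominal. The monitor is silent forever on $y^w$. \hfill$\blacksquare$

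\section{Proof of Theorem~\ref{thm:open}}\label{app:open}
\emph{Statement (i).}
Let $\kappa=\max K$, and let $\chi$ be the characteristic polynomial of $A$, with distinct roots $\lambda_1,\dots,\lambda_n$. It suffices to treat each $t\ge2\kappa+\nu$ separately. The derivation of \eqref{eq:rankbound} uses only $|K|>n$. So $\phi_t$ is defined, $\deg\phi_t\le\kappa$, and $r_K(\phi_t)\le n$.

Let $X_i$ be the set of initial states for which $\mc M$ is silent at time $t$ and $\phi_t(\lambda_i)\ne0$. Take $x,\bar x\in X_i$, with outputs $y,\bar y$, and let $\psi$ be the product of their two polynomials $\phi_t$. Both $\psi(\sigma)y$ and $\psi(\sigma)\bar y$ vanish on $[0,t-2\kappa]\supseteq[0,\nu]$. The input is the same in both cases, so $y(k)-\bar y(k)=CA^k(x-\bar x)$. Observability gives $\psi(A)(x-\bar x)=0$. Since $\psi(\lambda_i)\ne0$, a left eigenvector of $A$ for $\lambda_i$ annihilates $x-\bar x$. Thus $X_i$ lies in a proper affine subspace. For almost every $x(0)$, silence at time $t$ therefore implies that $\chi$ divides $\phi_t$.

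We now show that this forces $\phi_t=\chi$. The argument is the trisecant lemma (see \cite[Ch.~III]{ACGH}) for the curve $v(z)=(z^k)_{k\in K}$, and we give it in full.

For $I\subseteq[1,n]$ with $|I|\le2$, the vectors
\begin{align}\label{eq:indep}
v(\lambda_1),\dots,v(\lambda_n),\qquad v'(\lambda_i)\quad(i\in I)
\end{align}
are linearly independent. To see this, take their minor on any $n+|I|$ coordinates, which is an integer polynomial in $\lambda_1,\dots,\lambda_n$. It is nonzero at distinct positive arguments, because a nonzero real polynomial with at most $n+|I|$ terms has fewer than $n+|I|$ positive roots counted with multiplicity. Hence it is nonzero at algebraically independent arguments.

In particular, $r_K(\chi)=n$. As $r_K(\phi_t)\le n$, the restriction to $K$ of every complex solution of the recurrence $\phi_t$ lies in $V=\mathrm{span}\{v(\lambda_1),\dots,v(\lambda_n)\}$.

Suppose that $\phi_t/\chi$ has a root $\zeta$. Then $\zeta\ne0$, since $0\notin\Lambda$. If $\zeta=\lambda_i$, it is a multiple root of $\phi_t$, so $v'(\lambda_i)\in V$. This contradicts the independence of \eqref{eq:indep}. So $\zeta$ is not an eigenvalue. Write $v(\zeta)=\sum_ic_iv(\lambda_i)$. In characteristic zero, the derivation $\partial/\partial\lambda_i$ of $\mathbb Q(\lambda_1,\dots,\lambda_n)$ extends to a derivation $\partial_i$ of the field obtained by adjoining $\zeta,c_1,\dots,c_n$. Applying it gives
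\begin{align*}
(\partial_i\zeta)\,v'(\zeta)-c_i\,v'(\lambda_i)\in V.
\end{align*}
So $v'(\lambda_i)\in V+\cplx v'(\zeta)$ whenever $c_i\ne0$. This space has dimension at most $n+1$, so by the independence of \eqref{eq:indep} at most one $c_i$ is nonzero. Since $v(\zeta)\ne0$, exactly one is. Then $(\zeta/\lambda_i)^k$ is constant on $K$, and the gcd condition gives $\zeta=\lambda_i$, a contradiction.

Thus $\phi_t=\chi$ and $r_K(\phi_t)=\deg\phi_t$. The last part of the proof of Theorem~\ref{thm:main}(i) now shows that the record is nominal.

\emph{Statement (ii).}
Let $K=K(Z)$. Draw $\chi$ uniformly from a nonempty bounded open set of monic polynomials of degree $n$ contained in $\PL$. Independently, draw the entries of $x(0)$ and the values $e(k)$, $k\notin K$, as independent standard Gaussians, and set $e=0$ on $K$. Let $w$ solve $\chi(\sigma)w=e$ with $\mathbf w_{0:n-1}=x(0)$.

For large $L$, the vector $\mathbf w_{0:L}$ is a polynomial function of finitely many of these variables. With $\chi$ unrestricted, the image of this polynomial map contains every vector whose windows $\mathbf w_{k:k+n-1}$, $k\in K$, are linearly independent, since one can then solve for $\chi$. These vectors form an open set. Because $|K|\le n$, Descartes' rule shows that it contains the vector with $w(k)=\sum_{i=1}^ni^k$. By Sard's theorem the map is a submersion at some point, and hence almost everywhere. So $\mathbf w_{0:L}$ has a density.

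Apply soundness to the outputs $y^w$ with $w\in\mc S((z-\lambda)^{L+1})$, where $\lambda\in\Lambda\cap\real$. It shows that the vectors $\mathbf w_{0:L}$ that cause an alarm by time $L-n$ form a null set. As $L$ is arbitrarily large, the monitor is almost surely silent forever on our random output $y^w$.

Almost surely, the roots of $\chi$ are also algebraically independent and $e(k)\ne0$ for some $k\le n$. By Fubini's theorem we can fix $(\chi,e)$ so that all these properties hold for almost every $x(0)$. Step 1 of Appendix~\ref{app:converse} supplies the system $\Sigma_\chi$ and an input that does not depend on $x(0)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}
We use two published results.

\emph{Zero patterns} \cite[Theorem 1.1]{RBG}. Let $f_1,\dots,f_T$ be polynomials in $a$ variables over a field, with degrees summing to at most $d$. As $\xi$ varies, the set $\{j:f_j(\xi)\ne0\}$ takes at most $\binom{d+a}{a}\le(d+1)^a$ values.

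\emph{Janson's inequality} \cite[Theorem 2.18]{JLR}. Let $I_k$ indicate that a fixed set $W_k$ is contained in a random set with independently chosen elements, and let $X=\sum_kI_k$ be a finite sum. Then $\Pr(X=0)\le\exp(-(\mathbb EX)^2/\Delta)$. Here $\Delta$ is the sum of $\mathbb E[I_kI_l]$ over the ordered pairs, including $k=l$, with $W_k\cap W_l\ne\emptyset$.

Let $K=K(Z)\cap[0,T-1]$. The event $\Ts(Z)<T+\nu$ says that $K$ is $n$-informative. It requires $|K|\ge n+1$, and $\mathbb E|K|=T\rho^{\nu+1}$. Markov's inequality gives the converse statement.

For the direct statement, we group supports by their size before taking a union bound, as Karger does for cuts \cite{Karger}. Let $s=n+1$ and $b=\lfloor T/(2s)\rfloor$. By \eqref{eq:T}, $b\ge1$. Fix $b$ disjoint blocks of $2s$ consecutive integers in $[0,T-1]$.

Let $e$ be a nonzero complex sequence whose minimal polynomial has degree $r\le s$ and nonzero roots. By Lemma~\ref{lem:inf}(iii), it suffices that $K$ meets the support of every such $e$. Let $a$ be the least number of nonzero values of $e$ in a block. Then $a\ge1$, since $e$ cannot have $r$ consecutive zeros. The support of $e$ in $[0,T-1]$ has at least $ab$ elements.

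We count the possible supports for a given $a$. Let $k$ start a block with exactly $a$ nonzero values. Let $H_j=[e(j+i+l)]_{0\le i,l<r}$, and let $F$ be the companion matrix of the minimal polynomial, so that $H_{j+1}=FH_j$. The matrix $H_0$ is invertible by minimality, and $F$ is invertible, so every $H_j$ is invertible. Hence
\begin{align*}
F=H_{k+1}H_k^{-1},\qquad F^{-1}=H_kH_{k+1}^{-1}.
\end{align*}
For every $j\ge-k$, the value $e(k+j)$ is the first entry of $F^j\mathbf e_{k:k+r-1}$. Up to a nonzero factor, it is therefore the first entry of
\begin{align*}
&(H_{k+1}\,\mathrm{adj}\,H_k)^{j}\,\mathbf e_{k:k+r-1}&&\text{if }j\ge0,\\
&(H_k\,\mathrm{adj}\,H_{k+1})^{-j}\,\mathbf e_{k:k+r-1}&&\text{if }j<0.
\end{align*}
These expressions involve only values in the block. Fix the block, the degree $r$, and the positions of the $a$ nonzero values. The support of $e$ in $[0,T-1]$ is then determined by the zero pattern of $T$ fixed polynomials, each of degree at most $sT$, in those $a$ values. Since $2sb\le T$, the number of supports is at most
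\begin{align*}
b\,s\,(2s)^a\,(sT^2+1)^a\le T^{5a}.
\end{align*}

Fix one such support $J$, and apply Janson's inequality to $W_k=[k,k+\nu]$, $k\in J$. We have $\mathbb EX=|J|\rho^{\nu+1}$ and
\begin{align*}
\Delta\le\mathbb EX\,\Big(1+2\sum_{l\ge1}\rho^l\Big)=\mathbb EX\,\frac{1+\rho}{1-\rho}.
\end{align*}
So $K$ misses $J$ with probability at most $\exp(-\theta|J|)\le\exp(-\theta ab)$. By \eqref{eq:T}, the probability that $K$ misses some support is at most
\begin{align*}
\sum_{a\ge1}\big(T^5\exp(-\theta b)\big)^a\le\sum_{a\ge1}(\delta/2)^a\le\delta.
\end{align*}
This completes the proof. \hfill$\blacksquare$
\end{appendices}
\end{document}
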